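# On Contagious Posterior Collapse in Bayesian Mixed Poisson Regression Models Under Hierarchical Priors and Extreme Covariate Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mixed Poisson regression, an observation with a positive count and an infinitely large covariate drives the posterior of the corresponding coefficient to a point mass at zero (Pia and Vanhatalo, 2026). We ask whether this collapse can spread to the coefficients of covariates that were recorded correctly. Under the default hierarchical priors it does. With a horseshoe prior, or a ridge prior with a half-Cauchy scale, one corrupted entry of the design matrix sends every coefficient under that prior to zero, whatever the other data and the mixing distribution. We treat any number of outliers and any hierarchy in which the prior standard deviations are products of independent random scales. One linear program gives the subspace that carries the limit posterior, the joint law of the rates at which the scales vanish, and the exact order of the marginal likelihood. For global-local priors we find the least number of outliers that can make the collapse spread. For random slope models with many groups we find a sharp threshold beyond which outliers in a vanishing fraction of the groups erase the covariate effect in all the others.

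**Keywords:** Count Regression; High Leverage Points; Shrinkage Priors; Variance Components.

## 1 Introduction

A Bayesian model rejects an outlier if the posterior forgets that observation as it moves away from the rest of the data (O'Hagan, 1979). Sufficiently heavy tails achieve this for outlying targets in location-scale models (Desgagné, 2015), linear regression (Gagnon et al., 2020) and mixed Poisson regression (Hamura et al., 2025). These theorems hold the covariates fixed. Pia and Vanhatalo (2026) let a covariate diverge instead. They showed that, if the associated count is positive, the posterior of its coefficient collapses to zero, even under the mixing distributions that reject outlying counts.

Their proof concerns one coefficient with a bounded and continuous prior density. Applied models usually have many coefficients, tied together by unknown prior scales. The recommended priors for such scales, including the half-Cauchy (Gelman, 2006; Polson and Scott, 2012) and the exponential (Simpson et al., 2017), have positive density at zero. The prior density of the coefficients is then unbounded precisely where the outlier pushes them. This suggests a question that, to our knowledge, has not been raised: *is the collapse contagious?* An analyst may accept losing the coefficient of a corrupted covariate, but would not expect to lose the others.

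In this work we determine exactly which coefficients are lost. The answer does not depend on the mixing distribution or on the regular observations. It depends only on the directions of the outliers, on which coefficients share which scales, and on the behavior of the scale priors at zero. Each scale can carry a certain load of outliers, and it collapses when it is saturated. A half-Cauchy scale is saturated by one corrupted entry. We also show that contagion persists when the amount of regular data grows, and we locate the threshold at which it begins.

Several ingredients are known from other settings. A prior proportional to $1/\tau$ on a random effect scale $\tau$ gives an improper posterior (Hobert and Casella, 1996; Gelman, 2006). Observations that can be fitted exactly may create a similar singularity in an error scale (Fernández and Steel, 1999). Here all priors and posteriors are proper, and the outliers create the singularity in the limit. Obtaining powers and logarithms in a marginal likelihood from a polyhedron is a standard idea in singular learning theory (Watanabe, 2009; Lin, 2017). We use that idea with a direct proof, which needs no analytic structure and also gives the limit posterior. Ling and Dan (2025) impose linear constraints on shrinkage priors conditionally on the scales. An outlier also imposes a linear constraint, but it reweights the scales in doing so, and this reweighting causes contagion.

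Section 2 introduces the models. Section 3 states the results for extreme outliers, and Section 4 treats random slope models with many groups. Section 5 discusses consequences and limitations. The proofs are in the Appendix.

## 2 Mixed Poisson regression with hierarchical priors

### 2.1 Observation model and outliers of type-$x$

Let $\pi\neq\delta_0$ be any probability distribution on $[0,\infty)$, and write

$$f(y\mid z)=\int \mathrm{Pois}(y\mid e^{z}\eta)\,\pi(d\eta).$$

The counts $y_1,\dots,y_{n+m}$ are conditionally independent, with probabilities $f(y_i\mid x_i^\top\beta+\zeta_i)$ and $\beta\in\mathbb R^p$. The vector $\zeta$ collects the intercept and any latent variables. It has an arbitrary proper prior, independent of $\beta$ and its scales. Section 3 uses only the following properties of $f$.

**Lemma 2.1.** *The function $f(y\mid\cdot)$ is continuous and takes values in $(0,1]$. If $y\ge1$, then $\int_{\mathbb R}f(y\mid z)\,dz=\pi((0,\infty))/y\le 1$.*

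Continuity follows from dominated convergence. The integral follows from Tonelli's theorem and the substitution $v=e^z\eta$.

The first $n$ observations are fixed. The last $m$ are outliers of type-$x$, with fixed counts and covariates

$$x_{n+i}=\omega v_i+w_i,\qquad \omega\to\infty .$$

Let $V\ne0$ and $W$ be the $m\times p$ matrices with rows $v_i^\top$ and $w_i^\top$. A single corrupted entry corresponds to a row of $V$ with one nonzero element. We assume the following.

**(A1)** The rows of $V$ that have a positive count span the row space of $V$.

This holds when all outliers have positive counts. It also holds when only one covariate is corrupted and at least one of the affected counts is positive.

### 2.2 Alternative priors for the regression coefficients

We consider the priors

$$\beta_j=\sigma_j z_j,\qquad \sigma_j=\prod_{k=1}^K\tau_k^{A_{jk}},\qquad z_j\sim \mathrm N(0,1), \tag{1}$$

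where all $z_j$ and $\tau_k$ are independent. The matrix $A\in\{0,1\}^{p\times K}$ records which scales act on which coefficients, and the groups it defines may overlap freely. We require the following of the density $q_k$ of $\tau_k$.

**(A2)** There are $a_k,C,\delta>0$ such that $q_k(\tau)\le C\min(\tau^{a_k-1},\tau^{-1-\delta})$ for all $\tau>0$, and $q_k(\tau)/\tau^{a_k-1}\to b_k$ as $\tau\to0$. If $a_k\le p$, then $b_k>0$.

We call $a_k$ the *exponent* of $\tau_k$. Half-Cauchy, half-normal and exponential priors have exponent $1$. A gamma prior with shape $s$ on $\tau_k^2$ has exponent $2s$. Inverse-gamma priors, and any of these priors truncated away from zero, satisfy (A2) with every $a_k>p$. We say that they have exponent $\infty$, and we use the same convention for a scale that is fixed.

## 3 Hierarchical priors under extreme outliers

### 3.1 Defining contagious collapse

**Definition 3.1.** The posterior *collapses onto* a linear subspace $E\subseteq\mathbb R^p$ if the posterior of $\beta$ converges weakly, as $\omega\to\infty$, to a distribution with the same null sets as Lebesgue measure on $E$. For $E=\{0\}$ this means convergence to $\delta_0$. The collapse is *contagious* if $E$ is a proper subspace of $\ker V$.

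The subspace $\ker V$ is the natural benchmark, because the linear predictors of the outliers stay finite exactly when $V\beta=0$. A contagious collapse imposes further constraints.

To see how this can happen, take $\beta_j=\tau z_j$ for all $j$ and corrupt one entry. By Lemma 2.1, the outlier contributes a factor of order $\min\{1,1/(\omega\tau)\}$ to the likelihood of $\tau$. In effect it replaces the prior $q(\tau)$ by $q(\tau)/\tau$, cut off at $\tau=1/\omega$. If $q(0)>0$, the mass near zero grows like $\log\omega$. The regular observations cannot offset this, since their likelihood is positive at $\beta=0$.

### 3.2 The limit posterior

Let $\mathcal J$ be the family of sets $J\subseteq\{1,\dots,p\}$ that index linearly independent columns of $V$, including the empty set. For $t\in[0,\infty)^K$ define

$$e_j(t)=1-(At)_j,\qquad \Phi(t)=a^\top t+\max_{J\in\mathcal J}\sum_{j\in J}e_j(t). \tag{2}$$

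The two terms of $\Phi$ are the prior cost and the likelihood cost, in powers of $\omega$, of taking $\tau_k$ of order $\omega^{-t_k}$. Let $\kappa$ be the minimum of $\Phi$. The set $F$ of minimizers is a compact polytope, and we denote its dimension by $d$. Put

$$\mathcal K=\{k: t_k>0\text{ for some }t\in F\},\qquad S=\{j:A_{jk}=1\text{ for some }k\in\mathcal K\},$$

$$E=\{\beta: V\beta=0,\ \beta_j=0\text{ for all }j\in S\}.$$

**Theorem 3.2.** *Assume (A1) and (A2), and let $\omega\to\infty$.*

1. *The marginal likelihood satisfies $Z_\omega\sim C\,\omega^{-\kappa}(\log\omega)^d$ for some $C\in(0,\infty)$.*
2. *The posterior of $\big(-\log\tau/\log\omega,\ (\beta,\zeta)\big)$ converges weakly to the product of the uniform distribution on $F$ and a distribution $\nu$.*
3. *The posterior collapses onto $E$. For $k\in\mathcal K$, $\tau_k\to0$ in posterior probability. For $k\notin\mathcal K$, the posteriors of $\log\tau_k$ are tight.*

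With fixed prior variances, $E=\ker V$ and there is no contagion. For a Gaussian prior, this extends Theorem 3.8 of Pia and Vanhatalo (2026) to arbitrary $V$ and removes their conditions on the tails of $\pi$.

### 3.3 Which scales collapse

Let $r(T)$ be the rank of the columns of $V$ indexed by $T$. An *allocation* is a vector $\alpha\in[0,\infty)^p$ such that

$$\sum_{j\in T}\alpha_j\le r(T)\quad\text{for all }T,\qquad\quad \sum_j A_{jk}\alpha_j\le a_k\quad\text{for all }k .$$

It is *maximal* if it maximizes $\sum_j\alpha_j$. It *saturates* $\tau_k$ if the $k$th inequality on the right is an equality. Thus the outliers place a load on the corrupted coefficients, and each scale has a capacity equal to its exponent.

**Theorem 3.3.** *A maximal allocation has total mass $\kappa$. Moreover, $k\in\mathcal K$ if and only if every maximal allocation saturates $\tau_k$.*

For example, divide the coefficients into blocks, each with its own half-Cauchy scale. An outlier with one corrupted entry saturates the scale of its block, so that entire block collapses. An outlier with corrupted entries in two different blocks can divide its load between them. Neither scale then collapses, and the more heavily corrupted observation causes no contagion.

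### 3.4 Global-local priors

Let $\beta_j=\tau\lambda_jz_j$, where the global scale $\tau$ has exponent $a$ and every local scale $\lambda_j$ has exponent $c$. Ridge priors have $c=\infty$, and the horseshoe (Carvalho et al., 2010) has $a=c=1$. With the convention $\infty\cdot0=0$, put

$$\kappa_0=\min_{T\subseteq\{1,\dots,p\}}\{c|T|+r(T^c)\},$$

and let $T^*$ be the union of the minimizing sets.

**Theorem 3.4.** *Assume (A1) and (A2). Then $\kappa=\min(a,\kappa_0)$. If $a\le\kappa_0$, the posterior of the whole vector $\beta$ converges to $\delta_0$. If $a>\kappa_0$, it collapses onto $\{\beta:V\beta=0,\ \beta_{T^*}=0\}$.*

**Corollary 3.5.** *Let $1\le m<p$. Some configuration of $m$ outliers satisfying (A1) causes a contagious collapse if and only if $a\le m$ or $c\le m/(m+1)$.*

Table 1 lists the consequences for common priors.

**Table 1.** Least number of outliers that can cause contagion, when $p$ exceeds that number. The entries are the same for every mixing distribution.

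| Prior | $a$ | $c$ | Outliers needed |
|---|---|---|---|
| Gaussian, fixed or inverse-gamma variance | $\infty$ | $\infty$ | no contagion |
| Ridge, half-Cauchy, half-normal or exponential $\tau$ | $1$ | $\infty$ | $1$ |
| Ridge, gamma $\tau^2$ with shape $s$ | $2s$ | $\infty$ | $\lceil 2s\rceil$ |
| Horseshoe | $1$ | $1$ | $1$ |
| Horseshoe, $\tau$ bounded away from zero | $\infty$ | $1$ | no contagion |
| Gamma $\lambda_j^2$ with shape $s<1/2$, fixed $\tau$ | $\infty$ | $2s$ | $\lceil 2s/(1-2s)\rceil$ |

For the two most common choices, the next result also gives the speed of the collapse.

**Corollary 3.6.** *Under the horseshoe, or a ridge prior with $a=1$, the posterior of $\beta$ converges to $\delta_0$ for every $V\neq0$ satisfying (A1). Suppose further that each outlier has one corrupted entry and that $r$ different covariates are affected. For every $\epsilon>0$ such that $\{\tau>\epsilon\}$ has positive prior probability, there is $C\in(0,\infty)$ with*

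$$\Pr(\tau>\epsilon\mid y)\sim\begin{cases}C/\log\omega, & r=1,\\ C\,\omega^{-(r-1)}, & r\ge2,\ \text{ridge},\\ C\,\omega^{-(r-1)}(\log\omega)^r, & r\ge 2,\ \text{horseshoe}.\end{cases}$$

### 3.5 Random slopes

Suppose that group $g$ has slope $\mu+\tau z_g$, where $\mu$ has a fixed centered Gaussian prior and $\tau$ has exponent $a$. The groups could be regions, surveys or species. This model has the form (1), with coefficient vector $(\mu,\tau z_1,\tau z_2,\dots)$.

Let outliers with positive counts occur in $r$ groups. Then $V$ has rank $r$ and has $r+1$ nonzero columns, any $r$ of which are independent. Hence

$$\Phi(t)=at+1+(r-1)(1-t)^+.$$

By Theorem 3.2, only the $r$ affected slopes collapse if $r<a+1$, whereas the slopes of all groups collapse if $r\ge a+1$. Under a half-Cauchy prior, two corrupted groups are enough.

## 4 Random slope models with many groups

In Section 3 the regular data are fixed. We now let their amount grow, in order to see how large the outliers must be to prevail.

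Each group has a slope drawn from $\mathrm N(\mu,\tau^2)$ and counts observed at fixed scalar covariates $x_1,\dots,x_{n_0}$, with $x_1\ne0$. Write $\vartheta=(\mu,\tau)$. The count vector of a group has probability

$$p_\vartheta(y)=\mathrm E_\vartheta\prod_{i=1}^{n_0}f(y_i\mid x_i\beta),\qquad \beta\sim\mathrm N(\mu,\tau^2).$$

The priors of $\mu$ and $\tau$ are independent. The first is Gaussian. The second has an everywhere positive density satisfying (A2), with a finite exponent $a$ and a positive limit $b$.

We observe $G$ independent regular groups drawn from $p_*=p_{\vartheta_*}$, where $\tau_*>0$. We also observe $m$ corrupted groups, whose counts are arbitrary but bounded by a constant. Each corrupted group has one additional observation, with covariate $\omega\ge1$ and a positive count. Let

$$D=\mathrm{KL}\big(p_*\,\|\,p_{(0,0)}\big)$$

be the information that one regular group carries against the absence of any covariate effect.

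**Theorem 4.1.** *Let $f$ be the Poisson, Negative Binomial, Poisson-log-$t$ or Poisson-Rescaled Beta likelihood, with fixed parameters. Then $0<D<\infty$. Let $G\to\infty$ with $m\to\infty$, $m/G\to0$ and*

$$\frac{m\log\omega}{G}\to\gamma\in[0,\infty].$$

1. *If $\gamma<D$, the posterior of $\vartheta$ converges weakly to $\delta_{\vartheta_*}$ in probability.*
2. *If $\gamma>D$, it converges weakly to $\delta_{(0,0)}$ in probability. The posterior of the slope of any fixed regular group then converges to $\delta_0$ in the same sense.*

The outliers may grow arbitrarily slowly. If $\omega\to\infty$ and $\log\omega=o(G)$, corrupting a fraction $2D/\log\omega$ of the groups is enough. For a sense of scale, $D=0.1$ and $\omega=10^4$ give $D/\log\omega\approx1.1\%$. The mixing distribution enters the threshold only through $D$, and the exponent $a$ does not enter at all.

## 5 Discussion and conclusion

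Partial pooling lets coefficients share information, and we have shown that it also lets them share a collapse. A covariate outlier acts like an almost exact measurement saying that a linear combination of the coefficients is zero. A hierarchical prior treats this as evidence that a common scale is zero. Heavy tails in the mixing distribution do not prevent it, because the likelihood of a positive count is integrable in the linear predictor for every $\pi$.

The results suggest two forms of protection. In the limit of Section 3, a scale with exponent greater than $p$ never collapses, although the constraint $V\beta=0$ remains. The $x$-outlier rejective mixture of Pia and Vanhatalo (2026) removes the cause itself, since its likelihood has a positive lower bound. For positive counts, their dominated convergence argument applies unchanged to the priors (1). Our results therefore strengthen the case for that model when coefficients are pooled.

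The proofs for Section 3 need only a likelihood that is positive, continuous, bounded and integrable in the linear predictor. They therefore also cover linear regression with a fixed, positive, continuous and bounded error density, however heavy its tails.

There are three limitations. With one corrupted entry and $a=1$ the convergence is only logarithmic, so informative data can delay contagion to unrealistically large $\omega$. The polynomial rates of Corollary 3.6 and the threshold of Theorem 4.1 are the more relevant statements for practice. We have also assumed a common rate of divergence for the corrupted entries. Finally, (A1) excludes zero counts in directions not spanned by the positive counts. Such observations impose sign constraints rather than equations, and we have not treated them.

## Appendix

Constants $C$ may change from line to line.

### A.1 The likelihood of the scales

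Write $u=-\log\tau\in\mathbb R^K$, $\ell=\log\omega$ and $X_\omega=\omega V+W$. Let $\zeta_{\rm out}$ be the last $m$ coordinates of $\zeta$, and put

$$L(\beta,\zeta)=\prod_{i\le n}f(y_i\mid x_i^\top\beta+\zeta_i),\qquad h(v)=\prod_{i\le m}f(y_{n+i}\mid v_i),\quad v\in\mathbb R^m.$$

For a bounded continuous function $\psi$, define the prior expectation

$$M_\omega(u;\psi)=\mathrm E\big[\psi(\beta,\zeta)\,L(\beta,\zeta)\,h(X_\omega\beta+\zeta_{\rm out})\ \big|\ u\big].$$

**Lemma A.1.** *For all large $\omega$ and all $u\in\mathbb R^K$,*

$$M_\omega(u;1)\le C\min_{J\in\mathcal J}\prod_{j\in J}(\omega\sigma_j)^{-1}.$$

*Proof.* The bound for $J=\emptyset$ is trivial. Let $J\in\mathcal J$ be nonempty. By (A1), there is a set $I$ of rows with positive counts such that the submatrix $V_{IJ}$ is invertible. For large $\omega$,

$$|\det (X_\omega)_{IJ}|\ge\tfrac12\,\omega^{|J|}|\det V_{IJ}|.$$

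Bound $L$ and the factors of $h$ outside $I$ by $1$, and bound the density of $\beta_J$ by $\prod_{j\in J}\sigma_j^{-1}$. By Lemma 2.1, the integral of the remaining factors over $\beta_J$ is at most $|\det(X_\omega)_{IJ}|^{-1}$, whatever the values of $\beta_{J^c}$ and $\zeta$. ∎

Let $\operatorname{ri}F$ be the relative interior of $F$, which is $F$ itself when $d=0$.

**Lemma A.2.** *For every $s\in\mathbb R^K$ there is a finite nonzero measure $\nu_s$ such that, for all $t\in\operatorname{ri}F$ and all bounded continuous $\psi$,*

$$\omega^{\kappa-a^\top t}M_\omega(\ell t+s;\psi)\to\int\psi\,d\nu_s .$$

*The measure $\nu_s$ does not depend on $t$. Its $\beta$-marginal has the same null sets as Lebesgue measure on $E$.*

*Proof. Step 1: choosing coordinates.* An affine function that is nonnegative on $F$ and vanishes at a point of $\operatorname{ri}F$ vanishes on all of $F$. This has two consequences for $t\in\operatorname{ri}F$. First, $e_j(t)<1$ for $j\in S$ and $e_j(t)=1$ for $j\notin S$. Second, call $J\in\mathcal J$ *active* if $a^\top t+\sum_{j\in J}e_j(t)=\kappa$. The family of active sets then does not depend on $t$.

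Fix an active set $B$ that is minimal under inclusion. Let $P$ consist of the $j\notin B$ whose column $V_j$ lies in the span of $V_B$, and write $V_P=V_B\Lambda$. Let $N$ consist of the remaining $j\notin B$. Since $B$ attains the maximum in (2), we have three facts.

- For $l\in B$, the set $B\setminus\{l\}$ is not active, so $e_l>0$.
- For $l\in B$ and $j\in P$ with $\Lambda_{lj}\ne0$, the set $(B\setminus\{l\})\cup\{j\}$ belongs to $\mathcal J$. So $e_j\le e_l$, with equality exactly when this set is active.
- For $j\in N$, the set $B\cup\{j\}$ belongs to $\mathcal J$. So $e_j\le0$, with equality exactly when this set is active.

At $u=\ell t+s$ we have $\omega\sigma_j=\rho_j\,\omega^{e_j(t)}$, where $\rho_j=e^{-(As)_j}$. Hence $\omega\sigma_l\to\infty$ for $l\in B$, and the following limits are finite and independent of $t$:

$$\sigma_j\to\bar\sigma_j=\rho_j\mathbb 1\{j\notin S\},\qquad \Lambda_{lj}\frac{\sigma_j}{\sigma_l}\to\Gamma_{lj}\ \ (l\in B,\,j\in P),\qquad \omega\sigma_j\to\hat\sigma_j\ \ (j\in N).$$

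*Step 2: passing to the limit.* Condition on $z_{B^c}$ and $\zeta$, and substitute $\beta_B=\xi/\omega-\Lambda\beta_P$. Then $\omega V\beta=V_B\xi+\omega V_N\beta_N$. Because $B$ is active,

$$\prod_{l\in B}\omega\sigma_l=\omega^{\kappa-a^\top t}\rho_B,\qquad \rho_B=\prod_{l\in B}\rho_l.$$

With $\varphi$ the standard normal density, this gives

$$\omega^{\kappa-a^\top t}M_\omega(\ell t+s;\psi)=\frac1{\rho_B}\,\mathrm E\int_{\mathbb R^B}(\psi L)(\beta,\zeta)\;h\big(V_B\xi+\omega V_N\beta_N+W\beta+\zeta_{\rm out}\big)\prod_{l\in B}\varphi\Big(\frac{\xi_l}{\omega\sigma_l}-\sum_{j\in P}\Lambda_{lj}\frac{\sigma_j}{\sigma_l}z_j\Big)\,d\xi .$$

For fixed $(\xi,z_{B^c},\zeta)$ we have $\beta\to\bar\beta$, where $\bar\beta_j=\bar\sigma_jz_j$ for $j\notin B$ and $\bar\beta_B=-\Lambda\bar\beta_P$. The integrand therefore converges pointwise.

Choose a set $I$ of rows with positive counts such that $V_{IB}$ is invertible. Let $H_\omega$ be the product of the factors of $h$ indexed by $I$. The integrand is bounded in absolute value by $\|\psi\|_\infty H_\omega$, and $H_\omega$ converges pointwise to some $H_\infty$. The argument of $H_\omega$ is affine in $\xi$, with linear part $V_{IB}+W_{IB}/\omega$. Thus

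$$\mathrm E\int H_\omega\,d\xi=\frac{\prod_{i\in I}\int f(y_{n+i}\mid z)\,dz}{|\det(V_{IB}+W_{IB}/\omega)|}\ \longrightarrow\ \mathrm E\int H_\infty\,d\xi<\infty .$$

Dominated convergence remains valid when the dominating functions converge pointwise and in integral (Pratt, 1960). The limit is therefore $\mathrm E[\psi(\bar\beta,\zeta)\,\Omega_s]$, where

$$\Omega_s=\frac{L(\bar\beta,\zeta)}{\rho_B}\prod_{l\in B}\varphi\big((\Gamma z_P)_l\big)\int h\Big(V_B\xi+\sum_{j\in N}\hat\sigma_jz_jV_j+W\bar\beta+\zeta_{\rm out}\Big)d\xi .$$

If $B$ is empty there is no integral over $\xi$, and bounded convergence gives the same formula. This defines $\nu_s$.

*Step 3: the support.* The weight $\Omega_s$ is bounded and strictly positive. So the $\beta$-marginal of $\nu_s$ has the same null sets as the law of the Gaussian vector $\bar\beta$. It remains to show that the linear map $z_{B^c}\mapsto\bar\beta$ has range $E$.

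For $j\in N$ we have $e_j\le0$, so $N\subseteq S$. Hence $\bar\beta_N=0$ and $V\bar\beta=0$. If $l\in B\cap S$ and $\Lambda_{lj}\ne0$, then $e_j\le e_l<1$ and so $j\in S$. It follows that $\bar\beta_l=0$. Thus $\bar\beta\in E$.

Conversely, let $\beta\in E$. Then $\beta_N=0$, so $V\beta=0$ gives $\beta_B=-\Lambda\beta_P$. Since also $\beta_{P\cap S}=0$, the vector $\beta$ lies in the range. ∎

### A.2 Proof of Theorem 3.2

If $a_k>p$ and $t_k>0$, replacing $t_k$ by $0$ lowers $\Phi$ by at least $(a_k-p)t_k$. Hence every $k\in\mathcal K$ has $a_k\le p$, and so $b_k>0$.

Let $\tilde q_k(u_k)=e^{-u_k}q_k(e^{-u_k})$ and $\tilde q=\prod_k\tilde q_k$. Write $u^+$ and $u^-$ for the coordinatewise positive and negative parts of $u$. By (A2),

$$\tilde q(u)\le C\exp(-a^\top u^+-\delta\|u^-\|).$$

Replacing $u$ by $u^+$ can only decrease each $\sigma_j$. Lemma A.1 therefore gives

$$\tilde q(u)M_\omega(u;1)\le C\exp\{-\ell\,\Phi(u^+/\ell)-\delta\|u^-\|\}.$$

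By Hoffman (1952), the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. The polytope $F$ is defined by $t\ge0$ and $a^\top t+\sum_{j\in J}e_j(t)\le\kappa$ for $J\in\mathcal J$. Hence $\operatorname{dist}(t,F)\le C\{\Phi(t)-\kappa\}$ for $t\ge0$. By the triangle inequality, there is $\epsilon>0$ with

$$\omega^\kappa\,\tilde q(u)M_\omega(u;1)\le C\exp\{-\epsilon\operatorname{dist}(u,\ell F)\}. \tag{3}$$

Let $\mathcal H$ be the linear space parallel to the affine hull $\operatorname{aff}F$. Every $u$ can be written uniquely as $\ell t+s$, with $t\in\operatorname{aff}F$ and $s\in\mathcal H^\perp$. Then $du=\ell^d\,dt\,ds$, where Lebesgue measure in dimension zero is a unit mass. Moreover,

$$\operatorname{dist}(u,\ell F)^2=\ell^2\operatorname{dist}(t,F)^2+\|s\|^2 .$$

For $\ell\ge1$, the right side of (3) is thus bounded by a fixed integrable function of $(t,s)$. It tends to zero when $t\notin F$, and the relative boundary of $F$ is a null set. For $t\in\operatorname{ri}F$ we have $t_k>0$ exactly when $k\in\mathcal K$, so

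$$\omega^{a^\top t}\,\tilde q(\ell t+s)\to\bar q(s)=\prod_{k\in\mathcal K}b_ke^{-a_ks_k}\prod_{k\notin\mathcal K}\tilde q_k(s_k).$$

Lemma A.2 and dominated convergence now give, for bounded continuous $\chi$ and $\psi$,

$$\frac{\omega^\kappa}{\ell^d}\int\chi(u/\ell)\,\tilde q(u)M_\omega(u;\psi)\,du\ \to\ \int_F\chi(t)\,dt\ \int_{\mathcal H^\perp}\bar q(s)\Big(\int\psi\,d\nu_s\Big)ds. \tag{4}$$

The space $\mathcal H^\perp$ contains the $k$th coordinate axis for every $k\notin\mathcal K$. Hence $\bar q>0$ on a subset of $\mathcal H^\perp$ of positive measure. For $\chi=\psi=1$, the limit in (4) is therefore positive, and it is finite by (3). This proves part 1.

Dividing (4) by this special case proves part 2, with $\nu\propto\int\bar q(s)\nu_s\,ds$. By Lemma A.2, the $\beta$-marginal of $\nu$ has the same null sets as Lebesgue measure on $E$. For $k\in\mathcal K$, we have $t_k>0$ almost surely under the uniform distribution on $F$, so $\tau_k\to0$. For $k\notin\mathcal K$ we have $u_k=s_k$, and the posteriors of $s$ are tight by (3) and part 1. ∎

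### A.3 Proofs of Theorems 3.3 and 3.4 and of the corollaries

*Proof of Theorem 3.3.* Let $\mathbb 1_J$ be the indicator vector of $J$. Minimizing $\Phi$ is the linear program

$$\min\ a^\top t+v\quad\text{subject to}\quad t\ge0,\ \ v\ge0,\ \ v+\mathbb 1_J^\top At\ge|J|\ \text{ for all nonempty }J\in\mathcal J .$$

Its dual maximizes $\sum_Jw_J|J|$ over $w\ge0$, subject to $\sum_Jw_J\le1$ and $A^\top\alpha\le a$, where $\alpha=\sum_Jw_J\mathbb 1_J$. By Edmonds (1971), the convex hull of $\{\mathbb 1_J:J\in\mathcal J\}$ is the set of $\alpha\ge0$ with $\sum_{j\in T}\alpha_j\le r(T)$ for all $T$. The dual optima therefore correspond to the maximal allocations, and strong duality gives the first claim.

If $t_k>0$ at some primal optimum, complementary slackness shows that every maximal allocation saturates $\tau_k$. Conversely, there is an optimal primal-dual pair in which, for each $k$, either $t_k>0$ or the $k$th dual constraint is slack (Goldman and Tucker, 1956). If every maximal allocation saturates $\tau_k$, this pair has $t_k>0$. ∎

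*Proof of Theorem 3.4.* Let $t_0$ correspond to $\tau$ and $t_j$ to $\lambda_j$. A coordinate whose exponent is infinite is held at zero. The greedy algorithm (Edmonds, 1971) gives

$$\max_{J\in\mathcal J}\sum_{j\in J}e_j=\int_0^\infty r(\{j:e_j>x\})\,dx .$$

Put $T_x=\{j\ge1:t_j\ge x\}$. For $t_0\le1$ we obtain

$$\Phi(t)=at_0+\int_0^{1-t_0}\{c|T_x|+r(T_x^c)\}\,dx+\int_{1-t_0}^\infty c|T_x|\,dx\ \ge\ at_0+(1-t_0)\kappa_0 .$$

Equality holds at $t_j=(1-t_0)\mathbb 1\{j\in T\}$ for any minimizing set $T$. For $t_0>1$ we have $\Phi(t)>a$. Hence $\kappa=\min(a,\kappa_0)$.

If $a\le\kappa_0$, then $F$ contains a point with $t_0=1$, so $E=\{0\}$. If $a>\kappa_0$, then every $t\in F$ has $t_0=0$, and $T_x$ is a minimizing set for almost every $x\in(0,1)$. Letting $x\downarrow0$ shows that $\{j:t_j>0\}$ is a minimizing set. Every minimizing set arises in this way, so $S=T^*$. ∎

*Proof of Corollary 3.5.* Suppose that $a>m$ and $c>m/(m+1)$. Then $\kappa_0\le\operatorname{rank}V\le m<a$, so $S=T^*$. Let $T$ be a minimizing set and put $r'=\operatorname{rank}V-r(T^c)$. Then $c|T|\le r'\le\min(m,|T|)$.

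If $|T|\ge r'+1$, then $c\le r'/(r'+1)\le m/(m+1)$, a contradiction. Hence $|T|=r'$. The columns in $T$ are therefore independent modulo the other columns, so $V\beta=0$ already implies $\beta_T=0$. Thus $E=\ker V$. This argument uses only $\operatorname{rank}V\le m$, so it also justifies the entries "no contagion" in Table 1.

For the converse, take positive counts and $(V\beta)_i=\beta_i-\beta_{i+1}$ for $i=1,\dots,m$. Then $\beta_1$ does not vanish on $\ker V$, and $\kappa_0=\min\{m,c(m+1)\}$. If $c\le m/(m+1)$, then $\{1,\dots,m+1\}$ is a minimizing set, and $\beta_1=0$ on $E$ in both cases of Theorem 3.4. If $c>m/(m+1)$ and $a\le m$, then $a\le\kappa_0$ and $E=\{0\}$. ∎

*Proof of Corollary 3.6.* For $c\ge1$ we have $\kappa_0=\operatorname{rank}V\ge1$, which gives the first claim.

Up to a constant, $\Pr(\tau>\epsilon\mid y)$ is the ratio of two marginal likelihoods. The numerator uses the prior of $\tau$ truncated to $(\epsilon,\infty)$, which has infinite exponent. Number the affected covariates $1,\dots,r$. For the horseshoe,

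$$\Phi(t)=t_0+\sum_{j\le p}t_j+\sum_{j\le r}(1-t_0-t_j)^+.$$

For the ridge prior the $t_j$ with $j\ge1$ are absent, and truncation sets $t_0=0$. The pairs $(\kappa,d)$ are as follows.

| | Truncated | Original, $r=1$ | Original, $r\ge2$ |
|---|---|---|---|
| Ridge | $(r,0)$ | $(1,1)$ | $(1,0)$ |
| Horseshoe | $(r,r)$ | $(1,2)$ | $(1,0)$ |

Part 1 of Theorem 3.2 gives the stated rates. ∎

### A.4 Proof of Theorem 4.1

*Properties of the likelihoods.* The four likelihoods satisfy

$$\sup_z|z|\,f(y\mid z)<\infty\ \ (y\ge1),\qquad\quad \Big|\log\frac{f(y\mid z)}{f(y\mid 0)}\Big|\le\Xi(y)\,|z|\ \ (|z|\le1), \tag{5}$$

where $\Xi$ has finite mean at each count of a regular group.

For the Poisson and Negative Binomial models, $f(y\mid\cdot)$ decays at least exponentially when $y\ge1$. Also $|\partial_z\log f|\le y+e^z$, and the counts have finite means.

For the other two models, $f(y\mid z)=\int\mathrm{Pois}(y\mid e^v)\,\pi_{\log}(v-z)\,dv$, where $\pi_{\log}$ is the density of $\log\eta$. This density is a Student density in the log-$t$ case. In the Rescaled Beta case, with parameters $a',b'>0$, it is proportional to

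$$\frac{e^v}{1+e^v}\,\frac{\{\log(1+e^v)\}^{a'-1}}{\{1+\log(1+e^v)\}^{a'+b'}} .$$

In both cases $\pi_{\log}(v)\le C/(1+|v|)$. Together with $|z|\le|v|+|v-z|$, this gives the first bound in (5). In both cases $\log\pi_{\log}$ is Lipschitz, so $\log f(y\mid\cdot)$ is Lipschitz with the same constant for all $y$. This gives the second bound.

By convexity of the Kullback–Leibler divergence,

$$D\le\sum_i\mathrm E_*\log\{f(Y_i\mid x_i\beta)/f(Y_i\mid0)\}.$$

The derivative bounds above show that this is finite.

The law of the first count determines the law of $\eta e^{x_1\beta}$, through its generating function. Hence it determines the characteristic function of $\log\eta+x_1\beta$. The characteristic function of $\log\eta$ is nonzero near the origin, so this law determines $\vartheta\in\mathbb R\times[0,\infty)$. In particular $D>0$.

*Notation.* Let $\Pi$ be the prior of $\vartheta$. Put $R(\vartheta)=\prod_{g\le G}p_\vartheta(Y_g)/p_*(Y_g)$, where $Y_g$ now denotes the count vector of regular group $g$. Let $M(\vartheta)$ be the joint likelihood of the corrupted groups. The posterior mass of a set $T$ is proportional to $Z(T)=\int_TRM\,d\Pi$. Put $U_\epsilon=\{|\mu|+\tau<\epsilon\}$, and write "whp" for "with probability tending to one".

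*Step 1: the corrupted groups.* We claim that, for some $c_0>0$,

$$\{c_0\Pr\nolimits_\vartheta(|\beta|\le1/\omega)\}^m\le M(\vartheta)\le1,\qquad M(\vartheta)\le(C_\epsilon/\omega)^m\ \text{ for }\vartheta\notin U_\epsilon . \tag{6}$$

The lower bound holds because all likelihood factors of a corrupted group are bounded away from zero when $|\beta|\le1/\omega$.

For the last bound, note that $\vartheta\notin U_\epsilon$ implies $\tau\ge\epsilon/2$ or $|\mu|\ge\epsilon/2$. In either case the density of $\beta$ is at most $4/\epsilon$ on $[-\epsilon/4,\epsilon/4]$. By Lemma 2.1, this interval contributes at most $4/(\epsilon\omega)$ to $\mathrm E_\vartheta f(y\mid\omega\beta)$. By (5), its complement contributes at most $C/(\epsilon\omega)$.

Since $m=o(G)$, the factors $c_0^m$ and $C_\epsilon^m$ are $e^{o(G)}$.

*Step 2: lower bounds.* For $\tau>\tau_*$, the ratio of the $\mathrm N(\mu,\tau^2)$ density to the $\mathrm N(\mu_*,\tau_*^2)$ density is everywhere at least

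$$\frac{\tau_*}{\tau}\exp\Big\{-\frac{(\mu-\mu_*)^2}{2(\tau^2-\tau_*^2)}\Big\}.$$

So, for any $\delta>0$, we have $p_\vartheta\ge e^{-\delta/2}p_*$ on a compact subset of $\{\tau>0\}$ with positive prior mass. On that set $\Pr_\vartheta(|\beta|\le1/\omega)\ge1/(C\omega)$. By (6), the total mass $Z$ satisfies, for large $G$,

$$Z\ge\omega^{-m}e^{-\delta G}. \tag{7}$$

Next suppose that $\omega\to\infty$, and consider the set where $|\mu|,\tau\le1/(2\omega)$. Its prior mass is at least $\omega^{-(a+1)}/C$, and on it $M\ge e^{-o(G)}$ by (6). For small fixed $\epsilon$, (5) gives

$$p_\vartheta(y)\ge\Pr\nolimits_\vartheta(|\beta|\le\epsilon)\;p_{(0,0)}(y)\exp\Big\{-\epsilon\sum_i|x_i|\,\Xi(y_i)\Big\},$$

and the first factor tends to one uniformly on this set. Choose $\epsilon$ small and apply the law of large numbers. For any $\delta>0$ we obtain

$$Z\ge\omega^{-(a+1)}e^{-(D+\delta)G}\quad\text{whp}. \tag{8}$$

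*Step 3: upper bounds.* We use the testing argument of Schwartz (1965). For an event $\mathcal A$ determined by the regular groups,

$$\mathrm E_*\Big[\mathbb 1_{\mathcal A}\int_TR\,d\Pi\Big]\le\sup_{\vartheta\in T}\Pr\nolimits_\vartheta(\mathcal A). \tag{9}$$

First let $T$ be the complement of an open neighborhood of $\vartheta_*$. We claim that there are $y_0$ and $\delta_1>0$ with the following property. For every $\vartheta\in T$, the probability of some value $y\le y_0$ of the first count differs from its true probability by at least $2\delta_1$.

Otherwise the law of the first count would converge to the true law along a sequence in $T$. If that sequence were unbounded, $|\beta|$ would diverge in probability along a subsequence. By (5), the probability of the count $1$ would then tend to zero, which is impossible. If it were bounded, a limit point would contradict identifiability. This proves the claim.

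Let $\mathcal A$ be the event that the empirical frequencies of $0,\dots,y_0$ among the first counts are within $\delta_1$ of the true probabilities. It holds whp. Hoeffding's inequality gives $\Pr_\vartheta(\mathcal A)\le2e^{-2\delta_1^2G}$ on $T$. By (9) and Markov's inequality,

$$\int_TR\,d\Pi\le e^{-\delta_1^2G}\quad\text{whp}. \tag{10}$$

Now fix $D'<D''<D$. The variational formula for the divergence states that $D=\sup_\phi\{\mathrm E_*\phi-\log\mathrm E_{(0,0)}e^\phi\}$, where the supremum is over bounded functions of a count vector. Choose $\phi$ and $\delta_2>0$ such that

$$\mathrm E_*\phi-\delta_2-\log\mathrm E_\vartheta e^\phi>D''$$

at $\vartheta=(0,0)$. By Scheffé's lemma, $p_\vartheta$ is continuous in total variation, so the inequality persists on some $U_\epsilon$.

The event $\mathcal A=\{\sum_g\phi(Y_g)\ge G(\mathrm E_*\phi-\delta_2)\}$ holds whp. The exponential Markov inequality gives $\Pr_\vartheta(\mathcal A)\le e^{-D''G}$ on $U_\epsilon$. By (9), for this $\epsilon$,

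$$\int_{U_\epsilon}R\,d\Pi\le e^{-D'G}\quad\text{whp}. \tag{11}$$

*Step 4: conclusion.* Let $\gamma<D$. Choose $D'\in(\gamma,D)$ and $\epsilon$ as in (11), and let $T$ be as in (10). By (6), (7), (10) and (11), whp,

$$\frac{Z(T)}{Z}\le\frac{Z(T\setminus U_\epsilon)+Z(U_\epsilon)}{Z}\le e^{-(\delta_1^2-\delta-o(1))G}+e^{-(D'-\gamma-\delta-o(1))G}.$$

This tends to zero for small $\delta$, which proves part 1.

Let $\gamma>D$. Then $\omega\to\infty$, because $m=o(G)$. Fix any $\epsilon>0$. Since $\mathrm E_*\int R\,d\Pi=1$, (6) and Markov's inequality give $Z(U_\epsilon^c)\le\omega^{-m}e^{\delta G}$ whp. By (8), whp,

$$\frac{Z(U_\epsilon^c)}{Z}\le\exp\{-(m-a-1)\log\omega+(D+2\delta)G\}.$$

As $m\to\infty$, we have $(m-a-1)\log\omega/G\to\gamma$. The bound therefore tends to zero for small $\delta$.

Finally, let $\beta_g$ be the slope of a fixed regular group. Given $\vartheta$ and the data, the probability that $|\beta_g|>\epsilon$ is at most $\Pr_\vartheta(|\beta|>\epsilon)/p_\vartheta(Y_g)$. This tends to zero as $\vartheta\to(0,0)$, which completes part 2. ∎

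## References

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97, 465–480.

Desgagné, A. (2015). Robustness to outliers in location-scale parameter model using log-regularly varying distributions. *Annals of Statistics* 43, 1568–1595.

Edmonds, J. (1971). Matroids and the greedy algorithm. *Mathematical Programming* 1, 127–136.

Fernández, C. and Steel, M. F. J. (1999). Multivariate Student-$t$ regression models: pitfalls and inference. *Biometrika* 86, 153–167.

Gagnon, P., Desgagné, A. and Bédard, M. (2020). A new Bayesian approach to robustness against outliers in linear regression. *Bayesian Analysis* 15, 389–414.

Gelman, A. (2006). Prior distributions for variance parameters in hierarchical models. *Bayesian Analysis* 1, 515–534.

Goldman, A. J. and Tucker, A. W. (1956). Theory of linear programming. In *Linear Inequalities and Related Systems*, 53–97. Princeton University Press.

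Hamura, Y., Irie, K. and Sugasawa, S. (2025). Robust Bayesian modeling of counts with zero inflation and outliers: theoretical robustness and efficient computation. *Journal of the American Statistical Association*. arXiv:2106.10503.

Hobert, J. P. and Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. *Journal of the American Statistical Association* 91, 1461–1473.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49, 263–265.

Lin, S. (2017). Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. *Journal of Algebraic Statistics* 8, 22–55.

Ling, Z. and Dan, S. (2025). Bayesian shrinkage priors subject to linear constraints. arXiv:2504.09052.

O'Hagan, A. (1979). On outlier rejection phenomena in Bayes inference. *Journal of the Royal Statistical Society, Series B* 41, 358–367.

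Pia, I. and Vanhatalo, J. (2026). On asymptotic outlier rejection in Bayesian mixed Poisson regression models under extreme target and covariate values. arXiv:2606.00231.

Polson, N. G. and Scott, J. G. (2012). On the half-Cauchy prior for a global scale parameter. *Bayesian Analysis* 7, 887–902.

Pratt, J. W. (1960). On interchanging limits and integrals. *Annals of Mathematical Statistics* 31, 74–77.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4, 10–26.

Simpson, D., Rue, H., Riebler, A., Martins, T. G. and Sørbye, S. H. (2017). Penalising model component complexity: a principled, practical approach to constructing priors. *Statistical Science* 32, 1–28.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
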